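# The shape of the phase boundary and the size of the exceptional set for mixed $p$-spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the boundary of the Replica Symmetric phase of mixed $p$-spin glasses with Ising spins. We also study the exceptional set, where the generalized de Almeida–Thouless (AT) condition holds although replica symmetry is broken. For analytic mixtures, Jagannath and Tobasco proved that the part of this set above any fixed positive field is bounded. We show how far this can be improved. First, after a dilation of the field axis, every positive continuous function on a compact interval of positive fields is a uniform limit of phase boundaries of polynomial mixtures. This comes from a family of models whose limiting phase diagram we compute explicitly. Second, the supremum $h_P$ of the exceptional fields over all mixtures of degree at most $P$ satisfies $h_P^2\sim c_*P\log P$, where $c_*\in[5/16,1/2]$ is given by a two-parameter variational problem. Third, the boundedness theorem holds whenever the coefficients of the mixture have a finite second moment, and no weaker moment condition suffices.

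## 1. Introduction

A *model* is a non-zero power series $\xi_0(t)=\sum_{p\ge2}\gamma_pt^p$ with $\gamma_p\ge0$ and $\xi_0'(1)<\infty$. We call it *analytic* if its radius of convergence exceeds one. Given $\beta>0$ and $h\ge0$, put $\xi=\beta^2\xi_0$. The Parisi functional of a probability measure $\mu$ on $[0,1]$ is
$$
\mathcal P(\mu)=u(0,h)-\frac12\int_0^1\xi''(t)\,\mu[0,t]\,t\,dt,
$$
where
$$
u_t+\frac{\xi''(t)}2\left(u_{yy}+\mu[0,t]\,u_y^2\right)=0,\qquad u(1,y)=\log\cosh y .
$$
It has a unique minimizer, the *Parisi measure* (see [3], and Sect. 3.1 for non-analytic models). The Replica Symmetric phase $RS$ is the set of $(\beta,h)$ at which this measure is a single atom.

Let $Z$ be a standard Gaussian. Following [12], define
$$
Q_*=\left\{q\in[0,1]:\ \mathbb E\tanh^2\big(h+\sqrt{\xi'(q)}\,Z\big)=q\right\},\qquad
\alpha(q)=\xi''(q)\,\mathbb E\operatorname{sech}^4\big(h+\sqrt{\xi'(q)}\,Z\big).
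$$
The set $Q_*$ is a non-empty compact subset of $[0,1)$. Put $\alpha(\beta,h)=\min_{q\in Q_*}\alpha(q)$ and $AT=\{\alpha(\beta,h)\le1\}$. The level set $\{\alpha(\beta,h)=1\}$ is the *AT line*. One always has $RS\subset AT$, and we call
$$
\mathcal E=AT\setminus RS
$$
the *exceptional set*.

Jagannath and Tobasco [12, Theorem 1.9 and Sect. 8.6] proved that, for an analytic model, $\mathcal E\cap\{h\ge h_0\}$ is bounded for every $h_0>0$. If $\gamma_2>0$, then $\mathcal E$ itself is bounded. Mourrat and Schertzer [15] showed that $\mathcal E$ can be non-empty even when $\gamma_2>0$. This leaves three questions. What can the phase diagram look like in a bounded region? How far can $\mathcal E$ extend? What assumption on the model makes it bounded?

### 1.1. Statement of main results

The physical field is $h/\beta$. Given $L>0$, we measure it in units of $L$ and use the coordinates $(H,T)$ defined by
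$$
(\beta,h)=(1/T,\ LH/T).\tag{1.1}
$$
Our first result says that the phase boundary can have any shape.

**Theorem 1.1.** *Let $I\subset(0,\infty)$ be a compact interval, let $\tau:I\to(0,\infty)$ be continuous, and let $\delta>0$. There are a polynomial model with $\gamma_2>0$ and a number $L>0$ such that, for all $H\in I$ and $T>0$, the point (1.1)*

1. *is in $RS$ if $T\ge\tau(H)+\delta$;*
2. *is not in $RS$ if $T\le\tau(H)-\delta$;*
3. *is in $RS$ if and only if it is in $AT$.*

Take $\tau$ to oscillate about $1$. It follows that for every $k$ there is a polynomial model in which, at $\beta=1$, increasing the field breaks and restores replica symmetry at least $k$ times.

Theorem 1.1 comes from a family of models that can be solved in a limit. Fix $V_0>0$ and a continuous function $f$ on $[0,\infty)$ that is bounded above and below by positive constants. Define the *logarithmic models*
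$$
\xi_L(t)=\frac{V_0L}2\,t^2+\sum_{p=2}^{N}f\Big(\frac{\log p}L\Big)\frac{t^p}{p(p-1)},\qquad N=\lceil e^{L^2}\rceil .\tag{1.2}
$$
Let $V(x)=V_0+\int_0^xf$. For $H>0$, let $x_H$ be the unique solution of $2xV(x)=H^2$, and put
$$
\kappa(H)=\frac{x_Hf(x_H)}{V(x_H)} .
$$
Let $\theta_{AT},\theta_{\rm ent}\in(0,2)$ be the unique solutions of
$$
\frac{3\theta_{AT}^2}{4-\theta_{AT}^2}=\kappa(H),\qquad
1-\frac{\pi\theta_{\rm ent}}2\cot\frac{\pi\theta_{\rm ent}}2=\kappa(H),\tag{1.3}
$$
and set
$$
T_{AT}(H)=\frac{H\theta_{AT}}{2x_H},\qquad T_{\rm ent}(H)=\frac{H\theta_{\rm ent}}{2x_H},\qquad T_c=\max\{T_{AT},T_{\rm ent}\}.
$$

**Theorem 1.2.** *Let $I\subset(0,\infty)$ be compact and let $\delta>0$. For all large $L$, the following hold for the model $\xi_0=\xi_L$ at every point (1.1) with $H\in I$ and $T>0$.*

1. *The point is in $AT$ if $T\ge T_{AT}(H)+\delta$, and is not if $T\le T_{AT}(H)-\delta$.*
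2. *The point is in $RS$ if $T\ge T_c(H)+\delta$, and is not if $T\le T_c(H)-\delta$.*
3. *If $\kappa(H)\le1-\delta$, the point is not in $\mathcal E$.*

*Moreover, $T_c(H)>T_{AT}(H)$ if and only if $\kappa(H)>1$.*

The curve $T_{\rm ent}$ is the limiting curve on which the entropy of the replica symmetric solution changes sign. Since $\kappa$ can be prescribed on a compact interval, so can the fields at which the AT condition gives the wrong answer.

**Corollary 1.3.** *Let $I_0,I_1\subset(0,\infty)$ be disjoint compact sets. There are a polynomial model with $\gamma_2>0$ and a number $L>0$ with the following property. No point (1.1) with $H\in I_0$ is in $\mathcal E$, while for each $H\in I_1$ a non-trivial interval of temperatures gives points of $\mathcal E$.*

We turn to the size of $\mathcal E$. Let
$$
h_P=\sup\{h:\ (\beta,h)\in\mathcal E\text{ for some }\beta>0\text{ and some model of degree at most }P\}.
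$$

**Theorem 1.4.** *As $P\to\infty$,*
$$
h_P^2=(c_*+o(1))\,P\log P .
$$
*The constant $c_*$ is defined in (6.1) and satisfies $5/16\le c_*\le1/2$. The lower bound already holds among mixtures of $t^2$ and $t^P$.*

**Remark 1.5.** Theorem 1.9 of [12] provides an inverse temperature $\beta_u$ beyond which the AT condition is exact. Take $\xi_0''(t)=1+13\,t^{P-2}$. For large $P$, our proof gives a point of $\mathcal E$ with $\beta^2\ge P/4$ and $h^2\ge\frac14P\log P$. Thus $\beta_u\ge\sqrt P/2$ although $1\le\xi_0''\le14$ on $[0,1]$. No bound on $\beta_u$ can therefore depend only on the parabolicity constants of the model.

Our next result identifies the hypothesis that the boundedness theorem needs.

**Theorem 1.6.**

1. *Suppose that $\sum_pp^2\gamma_p<\infty$. Then $\mathcal E\cap\{h\ge h_0\}$ is bounded for every $h_0>0$. If also $\gamma_2>0$, then $\mathcal E$ is bounded.*
2. *Let $w(p)\ge0$ satisfy $\liminf_{p\to\infty}w(p)/p^2=0$. There are a model with $\gamma_2>0$ and $\sum_pw(p)\gamma_p<\infty$, and points $(\beta_k,h_k)\in\mathcal E$, such that $\beta_k\to\infty$, $h_k\to\infty$ and $\alpha(\beta_k,h_k)\to0$.*

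Finally, it is asked in [12, Sect. 8.7] whether the AT line is a curve. At positive field it always is one in the topological sense, although by Theorem 1.1 it can oscillate at will.

**Proposition 1.7.** *For every model, $\{(\beta,h):h>0,\ \alpha(\beta,h)=1\}$ is homeomorphic to $(0,1)$.*

### 1.2. Outline of the proofs

In Sect. 3 we write the optimality condition for $\delta_q$ as a comparison of two decreasing functions, $m$ and $r$. The function $m$ depends only on $h$ and $v=\xi'(q)$. The function $r$ records the shape of the model on $[q,1]$.

In Sect. 4 we let $v\to\infty$ with $h/v\to\theta$, so that $m$ converges to an explicit function $m_\theta$. The main observation is that $m_\theta$ is log-convex for $\theta<1$ and log-concave for $1<\theta<2$.

For the logarithmic models, $r$ converges to an exponential. Its comparison with a log-convex function is decided at the origin, which gives the AT condition. Its comparison with a log-concave function is decided at infinity, which gives the entropy condition. This is carried out in Sect. 5.

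In Sect. 6 we bound $r$ for every model of degree at most $P$ by a two-parameter family that two-term mixtures attain in the limit. In Sect. 7 we prove Theorem 1.6. The appendix contains the proof of Proposition 1.7.

## 2. Background and earlier work

The minimum of $\mathcal P$ gives the limiting free energy, by theorems of Talagrand [17] and Panchenko [16]. For the Sherrington–Kirkpatrick (SK) model $\xi_0=t^2/2$, the condition $\alpha\le1$ goes back to de Almeida and Thouless [1]. Toninelli [18] proved that it is necessary for replica symmetry. Lopatto [14] recently proved that it is sufficient for $h>0$, and that the AT line of the SK model is a smooth monotone curve.

For general models, we rely on the characterization of Parisi measures due to Jagannath and Tobasco [12] and, independently, Chen [4]. The counterexamples of Mourrat and Schertzer [15] are at $h=0$ and $\beta<1$, so they do not show how far $\mathcal E$ can reach.

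Replica calculations for the pure $p$-spin model predict a transition that is discontinuous in weak fields and continuous in strong ones. The predicted transition temperature first rises and then falls [6, 8]. Re-entrance in the field is also predicted for spherical $2+p$ models [5]. We know of no earlier result giving an unbounded number of transitions in the field, or a sharp bound on $\mathcal E$.

Several ingredients come from elsewhere.

- The passage to a limit in which the Gaussian field disperses is the method of [12]. Their regime corresponds to our $\theta=0$.
- The Poincaré argument in Lemma 3.1 is from [14], and gives another proof of [12, Lemma 4.1]. The inequality $h\le\xi'(q)$, which is our $\theta\le1$, is also central in [14], where it is used through a monotonicity argument.
- The vanishing of the entropy is the classical mechanism for the transition at large $p$ [9].
- Aronow and Lopatto [2] use terms of widely separated degrees, together with an entropy threshold, to build Parisi measures with any finite number of atoms at $h=0$.
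- Logarithmic covariances spread over many scales were studied for a particle in a random potential by Fyodorov and Bouchaud [7].

## 3. A test for replica symmetry

### 3.1. Optimality conditions

Given $\mu$, let $X_0=h$ and
$$
dX_t=\xi''(t)\,\mu[0,t]\,u_y(t,X_t)\,dt+\sqrt{\xi''(t)}\,dW_t .
$$
Put
$$
\Gamma(t)=\mathbb E\,u_y^2(t,X_t),\qquad G(t)=\frac12\int_t^1\xi''(s)\,(\Gamma(s)-s)\,ds .
$$
For analytic models, $\mathcal P$ is strictly convex [3], and its derivative at $\mu$ in the direction $\tilde\mu-\mu$ is $\int G\,d(\tilde\mu-\mu)$. Hence *$\mu$ is the Parisi measure if and only if it is concentrated on the set of minimizers of $G$* [12, Proposition 1.1 and Sect. 3].

These facts extend to all our models by a change of time. The map $\chi=\xi'/\xi'(1)$ is a homeomorphism of $[0,1]$. Let $\nu$ be the image of $\mu$ under $\chi$. In the time variable $\chi(t)$, the equation for $u$ is the Parisi equation of the SK model with measure $\nu$ and inverse temperature $\sqrt{\xi'(1)}$. This defines $u$ even when $\xi''$ is unbounded, and it gives
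$$
\mathcal P(\mu)=\mathcal P_{SK}(\nu)+\frac{\xi'(1)}2\int_0^1\big(s-\chi^{-1}(s)\big)\,\nu[0,s]\,ds .
$$
The last term is linear and continuous in $\nu$. Existence, strict convexity, the formula for the derivative and the characterization of the minimizer therefore all carry over.

### 3.2. Two functions

Fix $q\in Q_*$. Throughout the paper we write
$$
v=\xi'(q),\qquad \varepsilon=1-q,\qquad \varphi(t)=(1-t)\,\xi''(t).
$$
Let $dY_s=\tanh Y_s\,ds+dW_s$ with $Y_0=h+\sqrt v\,Z$. Then $\varepsilon=\mathbb E\operatorname{sech}^2Y_0$. Define
$$
m(s)=\varepsilon^{-1}\,\mathbb E\operatorname{sech}^2Y_s,\qquad s\ge0 .
$$
By Itô's formula,
$$
m'(s)=-\varepsilon^{-1}\mathbb E\operatorname{sech}^4Y_s,\qquad
m''(s)=\varepsilon^{-1}\mathbb E\big(6\operatorname{sech}^6Y_s-4\operatorname{sech}^4Y_s\big),\tag{3.1}
$$
and $m'''$ has a similar form. In particular $e^{-s}\le m(s)\le1$, and the first three derivatives of $m$ are bounded by absolute constants.

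Define $r:[0,\infty)\to[0,1]$ by
$$
r\big(\xi'(t)-v\big)=\frac{1-t}\varepsilon\quad(q\le t\le1),\qquad r(s)=0\quad(s\ge\xi'(1)-v).
$$
At $s=\xi'(t)-v$, whenever $\varphi(t)>0$, we have
$$
(\log r)'(s)=-\frac1{\varphi(t)},\qquad(\log r)''(s)=\frac{(1-t)^2\xi'''(t)-\varphi(t)}{\varphi(t)^3}.\tag{3.2}
$$
Also,
$$
\alpha(q)=-m'(0)\,\varphi(q),\qquad\int_0^\infty r=\frac1\varepsilon\int_q^1\varphi(t)\,dt .\tag{3.3}
$$
Finally, let
$$
D(s)=\int_0^s(m-r).
$$

**Lemma 3.1.** *If a Parisi measure is a single atom, that atom lies in $Q_*$. For $q\in Q_*$ the following hold.*

1. *If $\alpha(q)\le1$, then $q=\min Q_*$.*
2. *The measure $\delta_q$ is the Parisi measure if and only if $D\ge0$ on $[0,\infty)$. In that case $\alpha(q)\le1$.*

*In particular, if $\alpha(q)\le1$ and $D$ takes a negative value, then $(\beta,h)\in\mathcal E$.*

*Proof.* Take $\mu=\delta_q$ with $q\in[0,1]$. For $t\ge q$ we have $u_y(t,y)=\tanh y$. For $t\le q$, the variable $X_t$ is Gaussian with mean $h$ and variance $\xi'(t)$, and $u_y(t,X_t)=\mathbb E[\tanh X_q\mid X_t]$. Thus $\Gamma(q)=\mathbb E\tanh^2X_q\in[0,1)$. If $\Gamma(q)>q$, then $G<G(q)$ just to the right of $q$. If $\Gamma(q)<q$, then $G<G(q)$ just to the left. This proves the first assertion.

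Now let $q\in Q_*$ and $\alpha(q)\le1$. For $t<q$ we use the Gaussian Poincaré inequality, which is strict because $\tanh$ is not affine. Since $\xi''$ is non-decreasing,
$$
q-\Gamma(t)=\mathbb E\operatorname{Var}(\tanh X_q\mid X_t)<\big(v-\xi'(t)\big)\,\mathbb E\operatorname{sech}^4X_q\le q-t .
$$
So $\Gamma(t)>t$, and $G\ge G(q)$ on $[0,q]$. The identity
$$
\frac{\tanh(y+z)+\tanh(y-z)}2=\frac{\sinh2y}{\cosh2y+\cosh2z}
$$
shows that $|u_y(t,y)|\le|\tanh y|$. Hence $t<\Gamma(t)\le\mathbb E\tanh^2X_t$, so $t\notin Q_*$. This proves (1).

For $t\ge q$, the variable $X_t$ has the law of $Y_{\xi'(t)-v}$. A change of variables gives
$$
G(t)-G(q)=\frac\varepsilon2\,D\big(\xi'(t)-v\big).
$$
Since $D$ increases beyond $\xi'(1)-v$, we have $G\ge G(q)$ on $[q,1]$ if and only if $D\ge0$. If $D\ge0$ and $\varphi(q)>0$, then $m'(0)\ge r'(0)$, which says that $\alpha(q)\le1$. If $\varphi(q)=0$, then $\alpha(q)=0$. Together with the previous paragraph, this proves (2). ∎

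The next statement is essentially [12, Lemma 6.1].

**Corollary 3.2.** *If $q\in Q_*$ and $\varphi\le1$ on $[q,1)$, then $(\beta,h)\in RS$. This applies in particular if $\varepsilon\,\xi''(1)\le1$.*

*Proof.* By (3.2), $r(s)\le e^{-s}\le m(s)$. ∎

We record three elementary facts. Restricting to the event $Z\ge0$ gives
$$
q\ge\tfrac12\tanh^2h.\tag{3.4}
$$
For $0<\delta\le1$ we have $\operatorname{sech}^2y\le4e^{-\delta y}$, and so
$$
\varepsilon\le4e^{-\delta h+\delta^2v/2}\le4e^{-\delta h/2}\qquad\text{if }h\ge\delta v.\tag{3.5}
$$
For $v>0$ and a bounded even function $g$,
$$
\mathbb E\,g(Y_0)=\frac{e^{-h^2/2v}}{\sqrt{2\pi v}}\int g(y)\cosh\Big(\frac{hy}v\Big)e^{-y^2/2v}\,dy.\tag{3.6}
$$

## 4. The limiting problem

### 4.1. Convergence

By Girsanov's theorem (see [12, Sect. 8.3]),
$$
K(s,y):=\mathbb E[\operatorname{sech}^2Y_s\mid Y_0=y]=e^{-s/2}\operatorname{sech}y\;\mathbb E\operatorname{sech}(y+\sqrt s\,Z).
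$$
This function is even in $y$. It decreases in $s$, so $K(s,y)\le\operatorname{sech}^2y$.

Let $\eta(y)=\log(2\cosh y)-y\tanh y$ be the entropy of one spin in the field $y$. Then $\eta'=-y\operatorname{sech}^2y$ and $\eta(y)\le C(1+|y|)e^{-2|y|}$. The generator of $Y$ maps $\eta$ to $-\frac12\operatorname{sech}^2$. Since $K\le e^{-s/2}$, we have $|Y_s|\to\infty$ in probability, and therefore
$$
\int_0^\infty K(s,y)\,ds=2\eta(y).\tag{4.1}
$$
This is an instance of the relation between mutual information and mean square error [10]. By (3.3) and (4.1),
$$
\frac\varepsilon2D(\infty)=\mathbb E\,\eta(Y_0)-\frac12\int_q^1\varphi ,
$$
which is the entropy of the replica symmetric solution.

For $0\le\theta<2$ define
$$
F_\theta(s)=\int\cosh(\theta y)\,K(s,y)\,dy,\qquad m_\theta=F_\theta/F_\theta(0).
$$
For $\theta\ge2$ put $m_\theta\equiv1$.

**Lemma 4.1.** *If $v\to\infty$ and $h/v\to\theta<\infty$, then $m\to m_\theta$ in $C^2[0,s_0]$ for every $s_0>0$. If $\theta<2$, the convergence also holds in $L^1(0,\infty)$.*

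*Proof.* By (3.6),
$$
m(s)=\frac{\int K(s,y)\,\omega(y)\,dy}{\int\operatorname{sech}^2(y)\,\omega(y)\,dy},\qquad\omega(y)=\cosh(hy/v)\,e^{-y^2/2v}.
$$
If $\theta<2$, dominated convergence gives pointwise convergence. By (4.1), it also gives convergence in $L^1$.

If $\theta\ge2$, the denominator diverges by Fatou's lemma. The probability measure proportional to $\operatorname{sech}^2(y)\,\omega(y)\,dy$ thus gives vanishing mass to every compact set. For fixed $s$, the ratio $K(s,y)/\operatorname{sech}^2y$ lies in $[0,1]$ and tends to $1$ as $|y|\to\infty$. Hence $m(s)\to1$.

In both cases, the uniform bound on three derivatives of $m$ upgrades pointwise convergence to convergence in $C^2[0,s_0]$. ∎

### 4.2. Log-convexity and log-concavity

For $\theta<2$ we have $F_\theta(0)=\pi\theta/\sin(\pi\theta/2)$. We integrate by parts, using $(\operatorname{sech}^2)''=4\operatorname{sech}^2-6\operatorname{sech}^4$ for the first identity below and (4.1) for the second:
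$$
-F_\theta'(0)=\frac{4-\theta^2}6F_\theta(0),\qquad\int_0^\infty F_\theta=\frac2\theta\,\partial_\theta F_\theta(0).
$$
Therefore
$$
A(\theta):=-\frac1{m_\theta'(0)}=\frac6{4-\theta^2},\qquad
B(\theta):=\int_0^\infty m_\theta=\frac2{\theta^2}\Big(1-\frac{\pi\theta}2\cot\frac{\pi\theta}2\Big).\tag{4.2}
$$
Values at $\theta=0$ are understood as limits. For $\theta\ge2$ we set $A=B=\infty$. Using $\int\operatorname{sech}^4=4/3$ and $\int\operatorname{sech}^6=16/15$, we also find
$$
m_0'(0)=-\tfrac23,\qquad m_0''(0)=\tfrac8{15},\qquad B(0)=\tfrac{\pi^2}6.\tag{4.3}
$$

**Lemma 4.2.**

1. *If $\theta<1$, then $(\log m_\theta)''>0$. Consequently $m_\theta(s)>e^{-s/A}$ for $s>0$, $m_\theta''(0)>A^{-2}$, and $A<B$.*
2. *We have $m_1(s)=e^{-s/2}$, and $A(1)=B(1)=2$.*
3. *If $1<\theta<2$, then $(\log m_\theta)''<0$, and $B<A$.*
4. *If $\theta\ge0$ and $0<c<\min\{A(\theta),B(\theta)\}$, then $\int_0^s\big(m_\theta(s')-e^{-s'/c}\big)\,ds'>0$ for all $s\in(0,\infty]$.*

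*Proof.* For $\theta<1$ we use the classical transform
$$
\int e^{iky}\,\frac{\cosh\theta y}{\cosh y}\,dy=\frac{2\pi\cos(\pi\theta/2)\cosh(\pi k/2)}{\cosh\pi k+\cos\pi\theta}.
$$
At $\theta=0$ it equals $\pi\operatorname{sech}(\pi k/2)$. Plancherel's theorem gives
$$
F_\theta(s)=\pi\cos\frac{\pi\theta}2\int\frac{e^{-(1+k^2)s/2}}{\cosh\pi k+\cos\pi\theta}\,dk.\tag{4.4}
$$
This is a non-degenerate positive mixture of exponentials, so $(\log F_\theta)''>0$. Comparing $\log m_\theta$ with its tangent at $0$ gives the rest of (1). Part (2) follows from $F_1(s)=e^{-s/2}\int\operatorname{sech}$.

Let $1<\theta<2$. The identity $\cosh\theta y+\cosh(2-\theta)y=2\cosh y\,\cosh(\theta-1)y$ yields the reflection formula
$$
F_\theta(s)+F_{2-\theta}(s)=2e^{-s/2}\int\cosh\big((\theta-1)y\big)\,\mathbb E\operatorname{sech}(y+\sqrt s\,Z)\,dy=\frac{2\pi\,e^{-\lambda s}}{\sin(\pi\theta/2)},
$$
where $\lambda=\theta(2-\theta)/2$. By (4.4), $e^{\lambda s}F_{2-\theta}(s)$ has a positive second derivative. So the positive function $e^{\lambda s}F_\theta(s)$ has a negative second derivative, and $(\log F_\theta)''<0$. Comparison with the tangent at $0$ gives $B<A$.

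Part (4) follows from (1) and (2) if $\theta\le1$, and is trivial if $\theta\ge2$. If $1<\theta<2$, then $\log m_\theta(s)+s/B$ is concave and vanishes at $0$. Hence $m_\theta(s)-e^{-s/B}$ is first non-negative and then non-positive. Its total integral is zero, so its integral over every $[0,s]$ is non-negative. Since $c<B$, part (4) follows. ∎

### 4.3. Returning from the limit

The next lemma concerns a sequence of models, temperatures and fields, with a point $q\in Q_*$ chosen for each. Here and below we mostly suppress the index $n$.

**Lemma 4.3.** *Suppose that $v\to\infty$ and $h/v\to\theta<\infty$. Suppose that $r\le\rho_n$, where $\rho_n(0)=1$, and that $\rho_n\to\rho$ in $L^1(0,\infty)$ and in $C^2[0,s_0]$ for some $s_0>0$. Assume that*
$$
\int_0^s(m_\theta-\rho)>0\qquad\text{for all }s\in(0,\infty],
$$
*and that one of the following holds:*

- *(a) $\rho'(0)<m_\theta'(0)$;*
- *(b) $\rho_n'(0)\le m'(0)$ for all $n$, and $\rho''(0)<m_\theta''(0)$.*

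*Then $(\beta,h)\in RS$ for all large $n$.*

*Proof.* In either case, convergence in $C^2$ gives $s_1>0$ such that $\rho_n\le m$ on $[0,s_1]$ for large $n$. So $D\ge0$ there. Suppose that $D(s_n)<0$ along a subsequence, with $s_n\to s\in[s_1,\infty]$. By Fatou's lemma,
$$
\int_0^sm_\theta\le\liminf\int_0^{s_n}m\le\lim\int_0^{s_n}\rho_n=\int_0^s\rho ,
$$
which is a contradiction. Lemma 3.1 completes the proof. ∎

When $v\to\infty$ and $h/v\to0$, formula (3.6) gives $\varepsilon\sim\sqrt{2/(\pi v)}\,e^{-h^2/2v}$. Equivalently,
$$
h^2=v\Big(\log\frac1{\varepsilon^2v}+\log\frac2\pi+o(1)\Big).\tag{4.5}
$$
In our examples we choose the overlap first and the field second.

**Lemma 4.4.** *Consider a sequence of models, temperatures and points $q\in(0,1)$. Suppose that $v=\xi'(q)$ and $\varepsilon=1-q$ satisfy $v\to\infty$, $\varepsilon^2v\to0$ and $\log(1/\varepsilon)=o(v)$. Then eventually there is $h>0$ for which $q\in Q_*$. For this choice, $h/v\to0$ and (4.5) holds.*

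*Proof.* We have $\mathbb E\operatorname{sech}^2(\sqrt v\,Z)\sim\sqrt{2/(\pi v)}$, which eventually exceeds $\varepsilon$. The intermediate value theorem gives $h$. If $h\ge\delta v$ along a subsequence, then (3.5) gives $\varepsilon\le4e^{-\delta^2v/2}$, contrary to the hypothesis. ∎

## 5. The logarithmic models

Write $t=1-e^{-Lx}$. Each of the sequences $(1-t)t^{p-2}$ and $(p-2)(1-t)^2t^{p-3}$, $p\ge2$, is a probability distribution. Under either one, $L^{-1}\log p\to x$ in probability, uniformly for $x$ in compact subsets of $(0,\infty)$. With the same uniformity, it follows that
$$
(1-t)\,\xi_L''(t)\to f(x),\qquad(1-t)^2\xi_L'''(t)\to f(x).\tag{5.1}
$$
The derivative of $L^{-1}\xi_L'(t)-V_0t$ with respect to $x$ is $(1-t)(\xi_L''(t)-V_0L)$, which lies in $[0,\sup f]$. Integrating, and again with the same uniformity in the limit,
$$
L^{-1}\xi_L'(t)\to V(x),\qquad V_0t\le L^{-1}\xi_L'(t)\le V_0+x\sup f .\tag{5.2}
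$$
The two inequalities hold for all $t\in[0,1)$. We also have $\xi_L'(1)\le CL^2$.

### 5.1. Proof of Theorem 1.2

The left sides of (1.3) are $\theta^2A(\theta)/2$ and $\theta^2B(\theta)/2$. Both increase from $0$ to $\infty$ on $(0,2)$, and both equal $1$ at $\theta=1$. The last assertion of the theorem thus follows from Lemma 4.2. Note also that $T_c(H)<H/x_H$.

Suppose that one of (1)–(3) fails at points $(H_L,T_L)$ along a sequence $L\to\infty$. We may assume that $H_L\to H\in I$ and $T_L\to T\in[0,\infty]$. The functions $T_{AT}$, $T_c$ and $\kappa$ are continuous. It is therefore enough to prove the following along a subsequence.

- The points are eventually in $AT$ if $T>T_{AT}(H)$, and eventually outside it if $T<T_{AT}(H)$.
- The same holds with $RS$ and $T_c$ in place of $AT$ and $T_{AT}$.
- If $\kappa(H)<1$ and the points are in $AT$, then they are eventually in $RS$.

Take $q=\min Q_*$. By Lemma 3.1, membership of $AT$ and of $RS$ is decided at this $q$.

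*Case 1: $T=\infty$.* Here $\beta\to0$. On $[q,1)$ we have $\varphi\le\beta^2(V_0L\varepsilon+\sup f)$. If $\varepsilon\le e^{-L}$, this bound tends to zero. Otherwise (5.2) gives $v\le C\beta^2L\le h$ for large $L$, and (3.5) gives
$$
\beta^2L\varepsilon\le\frac{4\beta}{H_L}\,he^{-h/2}\to0 .
$$
By Corollary 3.2, the points are eventually in $RS$.

In the remaining cases $\beta$ is bounded below and $h\to\infty$. By (3.4), eventually $q\ge1/3$, so
$$
V_0\beta^2L/3\le v\le C\beta^2L^2 .
$$
Hence $v\to\infty$ and $h^2/v\le CL$. Formula (3.6) then gives, with a new constant,
$$
\varepsilon\ge\beta^{-1}e^{-CL}.\tag{5.3}
$$

*Case 2: $T=0$.* Here $h/v\le C/\beta\to0$, so $m'(0)\to-2/3$. By (5.3) and the choice of $N$, we have $(N-1)\varepsilon\ge1/\beta$ for large $L$. Thus
$$
\varphi(q)\ge\beta^2(1-q^{N-1})\inf f\ge\tfrac12\beta\inf f\to\infty .
$$
By (3.3), $\alpha(q)\to\infty$, and the points are eventually outside $AT$.

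*Case 3: $0<T<\infty$.* By (5.3) and (5.2), we may assume that
$$
L^{-1}\log(1/\varepsilon)\to x\in[0,\infty),\qquad v/L\to\bar v\in(0,\infty).
$$
Then $h/v\to\theta=H/(T\bar v)$. Laplace's method applied to $\varepsilon=\mathbb E\operatorname{sech}^2(h+\sqrt v\,Z)$ gives
$$
x=\min_y\Big\{2|y|+\frac{(y-\theta\bar v)^2}{2\bar v}\Big\}=
\begin{cases}\theta^2\bar v/2,&\theta\le2,\\ 2(\theta-1)\bar v,&\theta\ge2.\end{cases}\tag{5.4}
$$
In particular $x>0$, so $\bar v=V(x)/T^2$ by (5.2). It follows that $\theta^2\bar v/2=H^2/(2V(x))$.

Put $c=f(x)/T^2$. By (5.1), both $\varphi(t)$ and $(1-t)^2\xi'''(t)$ tend to $c$, uniformly for $(1-t)/\varepsilon$ in compact subsets of $(0,1]$. Moreover, $\varphi\le C$ on $[q,1)$, so $r(s)\le e^{-s/C}$. By (3.2), (3.3) and Lemma 4.1,
$$
r\to e^{-s/c}\ \text{ in }L^1(0,\infty)\text{ and in }C^2[0,1],\qquad\alpha(q)\to c/A(\theta).\tag{5.5}
$$
We will apply Lemma 4.3 with $\rho_n=r$.

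Suppose first that $\theta\ge2$. Then (5.4) gives $H/T=\theta\bar v\le x\le H^2/(2V(x))$. Hence $x\le x_H$ and $T\ge H/x_H>T_c(H)$. Lemmas 4.2(4) and 4.3(a) show that the points are eventually in $RS$, as required.

Suppose now that $\theta<2$. Then (5.4) gives
$$
x=x_H,\qquad\theta=\frac{2x_HT}H,\qquad c=\frac{2\kappa(H)}{\theta^2}.
$$
So $T-T_{AT}(H)$ has the sign of $A(\theta)-c$, and $T-T_{\rm ent}(H)$ has the sign of $B(\theta)-c$. The claim about $AT$ follows from (5.5).

If $T>T_c(H)$, then $c<\min\{A,B\}$. Lemmas 4.2(4) and 4.3(a) put the points in $RS$. If $T<T_c(H)$, then either $\alpha(q)\to c/A>1$ or $D(\infty)\to B-c<0$. In both cases the points are eventually outside $RS$.

Finally, let $\kappa(H)<1$ and suppose that the points are in $AT$. Then $T\ge T_{AT}(H)=T_c(H)$, and only the case of equality remains. In that case $\theta<1$ and $c=A(\theta)$. The condition $\alpha(q)\le1$ says that $r'(0)\le m'(0)$. Lemmas 4.2(1) and 4.3(b) show that the points are eventually in $RS$. ∎

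### 5.2. Proofs of Theorem 1.1 and Corollary 1.3

*Proof of Theorem 1.1.* Extend $\tau$ continuously to $[0,\infty)$, making it constant on each side of $I$. Take
$$
f(x)=\tfrac32\,\tau\big(\sqrt{2V_0x}\big)^2 .
$$
The bounds on $f$ do not depend on $V_0$, and $x_H\le H^2/(2V_0)$. As $V_0\to\infty$, we therefore have $\kappa(H)\to0$ and $\sqrt{2V_0x_H}\to H$, uniformly on $I$. From (1.3),
$$
T_{AT}(H)^2=\frac{2f(x_H)}{3+\kappa(H)}\to\tau(H)^2
$$
uniformly on $I$. Fix $V_0$ so large that $\kappa\le1/2$ and $|T_{AT}-\tau|\le\delta/2$ on $I$. Then $T_c=T_{AT}$ on $I$. Now apply Theorem 1.2 with $\min\{\delta,1\}/2$ in place of $\delta$. ∎

*Proof of Corollary 1.3.* Choose a non-trivial interval $[H_0,H_1]\subset(0,\infty)$ containing both sets. Choose a positive continuous function $k$ on it with $k=1/2$ on $I_0$ and $k=2$ on $I_1$. Put
$$
x(H)=\exp\int_{H_0}^H\frac{2\,dH'}{(1+k(H'))H'},\qquad V(x(H))=\frac{H^2}{2x(H)} .
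$$
On $[1,x(H_1)]$, the function $f=V'$ satisfies $xf/V=k$, so it is positive and continuous. Extend it continuously to $[0,\infty)$, with positive upper and lower bounds, in such a way that $\int_0^1f<V(1)$. Let $V_0=V(1)-\int_0^1f$. For these data $\kappa=k$ on $[H_0,H_1]$. The function $T_c-T_{AT}$ has a positive lower bound on $I_1$, so Theorem 1.2 with a small $\delta$ gives the result. ∎

## 6. Models of bounded degree

### 6.1. The constant

For $0\le a\le3/2$ and $b>0$, let
$$
\sigma_{a,b}(z)=az+\Big(\frac32-a\Big)\frac{e^{bz}-1}b,\qquad0\le z\le1 .
$$
Define $\rho_{a,b}$ by $\rho_{a,b}(\sigma_{a,b}(z))=1-z$, with $\rho_{a,b}=0$ beyond $\sigma_{a,b}(1)$. By (4.4),
$$
m_0(s)=\frac\pi4\int e^{-(1+k^2)s/2}\operatorname{sech}^2\frac{\pi k}2\,dk .
$$
Call $(a,b)$ *unstable* if $\int_0^s(m_0-\rho_{a,b})<0$ for some $s>0$, and *stable* otherwise. Set
$$
c_*=\sup\{a/b:\ (a,b)\text{ is unstable}\}.\tag{6.1}
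$$

**Lemma 6.1.** *We have $5/16\le c_*\le1/2$.*

*Proof.* Differentiating the definition gives
$$
\rho_{a,b}'(0)=-\tfrac23,\qquad\rho_{a,b}''(0)=\tfrac8{27}\big(\tfrac32-a\big)b.\tag{6.2}
$$
By (4.3), the pair is unstable if $(\frac32-a)b>\frac95$. Taking $a=3/4$ and $b\downarrow12/5$ gives the lower bound.

Suppose that $a/b>1/2$. Then $b<3$ and $1-\frac23a<1-\frac b3$. For every $j\ge1$ we have $(1-\frac b3)\,b^j/j!\le1$. Indeed, this quantity is at most $3/4$ for $j=1$, at most $2/3$ for $j=2$, and decreases in $j$ from then on. Comparing power series,
$$
\sigma_{a,b}'(z)=\tfrac32\Big(1+\big(1-\tfrac23a\big)(e^{bz}-1)\Big)\le\frac{3}{2(1-z)} .
$$
Hence $\rho_{a,b}(s)\le e^{-2s/3}\le m_0(s)$, and the pair is stable. ∎

### 6.2. Proof of Theorem 1.4: the lower bound

Let $(a,b)$ be unstable with $a>0$. Take $\lambda<1$ so close to $1$ that
$$
\int_0^s\big(m_0(s')-\rho_{a,b}(s'/\lambda)\big)\,ds'<0
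$$
for some $s$. Set
$$
\xi_0''(t)=1+\frac{(\frac32-a)e^b}a\,t^{P-2},\qquad\beta^2=\frac{\lambda aP}b,\qquad q=1-\frac bP .
$$
As $P\to\infty$, we have $v\sim\lambda aP/b$, and $\varepsilon^2v$ is of order $1/P$. Lemma 4.4 provides $h$ with $q\in Q_*$, $h/v\to0$ and
$$
h^2\sim\frac{\lambda a}b\,P\log P .
$$
Uniformly in $z\in[0,1]$, we have $\varepsilon\,\xi''(q+\varepsilon z)\to\lambda\sigma_{a,b}'(z)$. Hence $r\to\rho_{a,b}(\cdot/\lambda)$ uniformly, and $\alpha(q)\to\lambda$. For large $P$ we thus have $\alpha(q)<1$ and $D(s)<0$, so $(\beta,h)\in\mathcal E$ by Lemma 3.1. Letting $\lambda\uparrow1$ and optimizing over $(a,b)$ gives
$$
\liminf_{P\to\infty}\frac{h_P^2}{P\log P}\ge c_* .
$$
Remark 1.5 is the case $a=3/4$ and $b=\log13\in(12/5,3)$.

### 6.3. Proof of Theorem 1.4: the upper bound

Fix $c>c_*$. Suppose that along a sequence $P\to\infty$ there are models of degree at most $P$ and points $(\beta,h)\in\mathcal E$ with $h^2\ge cP\log P$. Let $q\in Q_*$ satisfy $\alpha(q)\le1$. By (3.4), eventually $q\ge1/3$.

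*Step 1: $h/v\to0$.* Otherwise $h\ge\delta v$ along a subsequence, for some $\delta\in(0,1]$. Since eventually $P\le h^2$, the bound (3.5) gives $Ph\varepsilon\to0$. Then $q^{-P}\to1$, and
$$
\varepsilon\,\xi''(1)\le\varepsilon Pq^{-P}v\le\varepsilon Pq^{-P}h/\delta\to0 .
$$
This contradicts Corollary 3.2. So $h/v\to0$, and hence $v\to\infty$. By Lemma 4.1, $A_P:=-1/m'(0)\to3/2$. The condition $\alpha(q)\le1$ reads $\varphi(q)\le A_P$.

*Step 2: comparison with the two-parameter family.* Put
$$
a_P=\frac{\varepsilon v}q,\qquad b_P=\frac{\varepsilon P}q,\qquad\text{so that}\qquad\frac{a_P}{b_P}=\frac vP .
$$
Write $\xi'(t)=\sum_{k=1}^{P-1}d_kt^k$ and $\omega_k=\varepsilon kd_kq^{k-1}$. Then $\sum\omega_k=\varphi(q)$ and $\sum\omega_k/k=a_P$. In particular, $a_P\le A_P$. For $k\le P$ and $z\in[0,1]$, convexity of the exponential gives
$$
(1+\varepsilon z/q)^{k-1}\le e^{(1-1/k)b_Pz}\le\frac1k+\Big(1-\frac1k\Big)e^{b_Pz}.
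$$
Multiplying by $\omega_k$ and summing,
$$
\varepsilon\,\xi''(q+\varepsilon z)\le a_P+(A_P-a_P)\,e^{b_Pz}.\tag{6.3}
$$
Let $\sigma_P$ be the primitive of the right side that vanishes at $0$. Define $\rho_P$ by $\rho_P(\sigma_P(z))=1-z$, extended by zero. By (6.3), $\xi'(q+\varepsilon z)-v\le\sigma_P(z)$. Therefore
$$
r\le\rho_P,\qquad\rho_P'(0)=m'(0).
$$

Pass to a subsequence along which $a_P\to a\in[0,3/2]$ and $b_P\to b\in[0,\infty]$. If $b<\infty$, then $\rho_P\to\rho_{a,b}$ in $L^1$ and in $C^2[0,1]$, where we set $\sigma_{a,0}(z)=3z/2$.

If $b=0$, or if $b<\infty$ and $a=3/2$, the limit is $(1-2s/3)_+$. This lies strictly below $m_0$ for $s>0$, and its second derivative at $0$ vanishes. Lemma 4.3(b) would then put the points in $RS$. So neither case occurs.

*Step 3: conclusion.* Since $b>0$, the product $\varepsilon P$ is bounded below. Also $v/P\to a/b$, where $a/\infty=0$. By (4.5),
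$$
h^2\le v\log\frac{CP^2}v\le v\log P+O(P).
$$
Hence $a/b\ge c>c_*$. In particular $b<\infty$, and so $a<3/2$.

Choose $b'>b$ with $a/b'>c_*$. The pair $(a,b')$ is stable. Since $\rho_{a,b'}$ and $m_0$ agree to first order at $0$, stability implies $\rho_{a,b'}''(0)\le m_0''(0)$. Because $a<3/2$, we have $\rho_{a,b}\le\rho_{a,b'}$, with strict inequality for small $s>0$. By (6.2), we also have $\rho_{a,b}''(0)<\rho_{a,b'}''(0)$. It follows that
$$
\int_0^s(m_0-\rho_{a,b})>0\quad\text{for all }s\in(0,\infty],\qquad\rho_{a,b}''(0)<m_0''(0).
$$
By Lemma 4.3(b), the points are eventually in $RS$. This contradiction proves the theorem. ∎

## 7. The second moment condition

### 7.1. Proof of Theorem 1.6(1)

The hypothesis says that $\xi_0''(1)<\infty$. Suppose that there are points $(\beta,h)\in\mathcal E$ with $\beta+h\to\infty$, and that either $h\ge h_0$ or $\gamma_2>0$. Let $q\in Q_*$ satisfy $\alpha(q)\le1$. By Corollary 3.2,
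$$
\varepsilon\beta^2\xi_0''(1)>1.\tag{7.1}
$$
If $\beta$ stays bounded along a subsequence, then $v$ is bounded and $h\to\infty$. This forces $\varepsilon\to0$, which contradicts (7.1). So $\beta\to\infty$.

By Jensen's inequality,
$$
\varepsilon^2\le\mathbb E\operatorname{sech}^4Y_0\le\frac1{\beta^2\xi_0''(q)} .
$$
The quantity $\xi_0''(q)$ is bounded below, either by (3.4) or because $\gamma_2>0$. Hence $q\to1$ and $v\sim\beta^2\xi_0'(1)$. If $h\ge\delta v$ along a subsequence, then (3.5) contradicts (7.1). So $h/v\to0$.

For $p\ge3$ we have $(p-2)(1-t)t^{p-3}\le1$. Dominated convergence gives $(1-t)\xi_0'''(t)\to0$ as $t\uparrow1$. Thus $(1-t)\xi_0''(t)$ is decreasing near $t=1$, and eventually $\varphi\le\varphi(q)$ on $[q,1)$. By (3.2) and $\alpha(q)\le1$,
$$
r(s)\le e^{-s/\varphi(q)}\le e^{m'(0)s}.
$$
The right side converges to $e^{-2s/3}$ in $L^1$ and in $C^2[0,1]$. By Lemmas 4.2(1) and 4.3(b), the points are eventually in $RS$. This is a contradiction. ∎

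### 7.2. Proof of Theorem 1.6(2)

Define $\Lambda_k=1+\sum_{j<k}g_j$ and $g_k=e^k\Lambda_k$ recursively for $k\ge1$. We take
$$
\xi_0''(t)=1+\sum_{k\ge1}g_kt^{n_k}.
$$
Thus $\gamma_2=1/2$, and $\gamma_{p_k}=g_k/(p_k(p_k-1))$ for $p_k=n_k+2$. Write $\varepsilon_k=k/n_k$ and $q_k=1-\varepsilon_k$. Since $\liminf w(p)/p^2=0$, we can choose $n_1<n_2<\cdots$ one after another so that
$$
(p_k+w(p_k))\,\gamma_{p_k}\le2^{-k},\qquad\varepsilon_k\le(2k\Lambda_k)^{-2},\qquad g_kq_j^{n_k}\le2^{-k}\ \text{ for }j<k .
$$
The first condition gives $\xi_0'(1)\le2$ and $\sum_pw(p)\gamma_p<\infty$.

Set $\beta_k^2=1/(k\Lambda_k\varepsilon_k)$. The second condition gives $\varepsilon_k^{-1/2}\le\beta_k^2\le\varepsilon_k^{-1}$. At $q=q_k$ we have $q_k\beta_k^2\le v\le2\beta_k^2$, so Lemma 4.4 applies. For large $k$ it provides $h_k$ with $q_k\in Q_*$, $h_k/v\to0$ and $h_k\to\infty$.

By the third condition and the bound $q_k^{n_k}\le e^{-k}$,
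$$
\alpha(q_k)\le\varphi(q_k)=\frac{\xi_0''(q_k)}{k\Lambda_k}\le\frac{\Lambda_k+g_ke^{-k}+1}{k\Lambda_k}\le\frac3k .
$$
On the other hand, $t^{n_k}\ge1/4$ on $[1-1/n_k,1]$. By (3.3),
$$
\int_0^\infty r\ge\frac{\beta_k^2g_k}{\varepsilon_k}\int_{1-1/n_k}^1(1-t)\,t^{n_k}\,dt\ge\frac{\beta_k^2g_k}{8\varepsilon_kn_k^2}=\frac{e^k}{8k^3}.
$$
By Lemma 4.1, $\int_0^\infty m\to\pi^2/6$. Hence $D(\infty)<0$ for large $k$, and $(\beta_k,h_k)\in\mathcal E$ by Lemma 3.1. ∎

## 8. Appendix: the AT line is a curve

*Proof of Proposition 1.7.* By Lemma 3.1(1), a point with $h>0$ is on the AT line if and only if some $q\in Q_*$ has $\alpha(q)=1$. This $q$ is then unique, and it lies in $(0,1)$. We show that each $q\in(0,1)$ arises from exactly one point.

The function $\mathbb E\operatorname{sech}^2(h+\sqrt v\,Z)$ decreases strictly to $0$ in $h\ge0$. At $h=0$ it decreases strictly from $1$ to $0$ in $v$. So the equation
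$$
\mathbb E\operatorname{sech}^2(h+\sqrt v\,Z)=1-q
$$
has a solution $h\ge0$ exactly when $v$ is at most some $v_q>0$. The solution is unique and continuous in $(q,v)$, and it vanishes only at $v=v_q$. Let $S(q,v)$ be the corresponding value of $\mathbb E\operatorname{sech}^4(h+\sqrt v\,Z)$.

We claim that $S$ is non-decreasing in $v$. We use a sign-change argument of the type in [13]. Take $0<v_1<v_2\le v_q$, with fields $h_1,h_2$, and let $\theta_i=h_i/v_i$. By (3.6), the logarithm of the density of $(h_2+\sqrt{v_2}Z)^2$ with respect to the law of $(h_1+\sqrt{v_1}Z)^2$ is
$$
\ell(z)=\text{const}+\Big(\frac1{2v_1}-\frac1{2v_2}\Big)z+\log\frac{\cosh\theta_2\sqrt z}{\cosh\theta_1\sqrt z}.
$$
If $\theta_2\ge\theta_1$, then $\ell$ is strictly increasing, and the two means of $\operatorname{sech}^2$ cannot agree. So $\theta_2<\theta_1$, and
$$
\ell'(z)=\text{const}-\frac12\int_{\theta_2}^{\theta_1}\theta\Big(\frac{\tanh\theta\sqrt z}{\theta\sqrt z}+\operatorname{sech}^2\theta\sqrt z\Big)\,d\theta
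$$
is increasing. Hence $\{\ell<0\}$ is an interval.

Put $U_i=\operatorname{sech}^2(h_i+\sqrt{v_i}Z)$. The set on which the density of $U_2$ is below that of $U_1$ is then an interval, with endpoints $y_1,y_2\in[0,1]$. Therefore
$$
\mathbb E(U_2-y_1)(U_2-y_2)\ge\mathbb E(U_1-y_1)(U_1-y_2).
$$
Since $\mathbb EU_1=\mathbb EU_2$, this proves the claim.

With $\beta^2=v/\xi_0'(q)$, the equation $\alpha(q)=1$ reads
$$
v\,S(q,v)=\xi_0'(q)/\xi_0''(q).
$$
The right side lies in $(0,q]$. The left side is continuous, increases strictly from $0$, and exceeds $q$ at $v=v_q$ by the strict Poincaré inequality. There is thus exactly one solution $v\in(0,v_q)$, and it depends continuously on $q$.

We have obtained a continuous bijection from $(0,1)$ onto the part of the AT line with $h>0$. Suppose that points of this set converge to a point of the set. Any limit of their overlaps belongs to $Q_*$ at the limit point and has $\alpha=1$. By uniqueness, it is the overlap of that point. So the inverse is continuous as well. ∎
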